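# The Cost of the Baseline Image in Total Variation Regularized Tensor-on-scalar Regression

Claude

*Autonomous unpublished manuscript*

## Abstract

Total Variation Regularized Tensor-on-scalar Regression (TVTR) penalizes the fitted image of each subject instead of the coefficient maps. Every fitted image contains the baseline, which can be much rougher than the covariate effects. We determine what this costs when the effects are the target.

Let the baseline have total variation at most $V_0$, and the effects at most $V_1\le V_0$. We find the worst-case risk of TVTR for every design of bounded leverage, up to constants for curves and up to logarithmic factors in higher dimensions. The lower bounds hold even if the tuning parameter is chosen with knowledge of the truth. In dimension $d\le4$, TVTR estimates the effects as though their total variation were $V_0$, unless a constant fit is better. A new regime appears for $d\ge5$.

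We then optimize over all penalties on the fitted images. A convex wavelet penalty replaces $V_0$ by the geometric mean $\sqrt{V_0V_1}$. In a case-control study its rate cannot be improved by any such penalty, convex or not. If the baseline is unrestricted, a quadratic penalty is exactly optimal.

## 1 Introduction

Studies with curve or image outcomes often look for a small effect on top of a large common pattern. Activity curves are dominated by the daily cycle of sleep and waking, and gray matter maps by the anatomy of the brain. The scientific interest lies in how these patterns shift with diagnosis or age. We call the common pattern the *baseline* and the other coefficient maps the *effects*.

Liu, Yan, Merikangas and Shou (2017) proposed TVTR for such data. Their total variation (TV) penalty acts on the subjects' fitted outcomes, and they stress that this separates it from a fused lasso on the coefficients. The penalty therefore sees an effect only after the baseline has been added to it. This raises two questions. How accurately does TVTR estimate a simple effect on a complicated baseline? Could another penalty on the fitted outcomes do better?

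Existing theory does not separate baseline from effects. The oracle inequalities of Liu et al. (2017, 2020) bound the error of all maps together. The literature on TV de-noising treats a single image. It includes rates for curves (Mammen and van de Geer 1997; Donoho and Johnstone 1998), rates on grids (Hütter and Rigollet 2016; Sadhanala, Wang and Tibshirani 2016), and adaptive bounds (Ortelli and van de Geer 2020; Chatterjee and Goswami 2021). Applied here, the worst-case bounds involve $V_0$. It is not clear that they are tight for the effects, because smoothing bias in the baseline is shared by all subjects and cancels in a contrast.

A second line of work concerns heterogeneous treatment effects. There it is known that the difference of two separately fitted responses can inherit their complexity (Künzel et al. 2019; Kennedy 2023). Those analyses concern particular learners. Our lower bound covers every estimator formed as such a difference, and we show that part of the loss can be avoided.

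The table summarizes the risks for $M$ voxels. It omits logarithms and the ranges in which a linear fit is better.

| Estimator of the effects | $d=1$ | $2\le d\le4$ |
|---|---|---|
| TVTR, ideally tuned | $(MV_0^2)^{1/3}$ | $V_0$ |
| Best penalty on fitted outcomes (case-control design) | $(MV_0V_1)^{1/3}$ | $\sqrt{V_0V_1}$ |
| Unrestricted minimax estimator | $(MV_1^2)^{1/3}$ | $V_1$ |

The last row is classical. To our knowledge the first two are new.

Several tools are borrowed. On monotone stretches of a curve, TV de-noising behaves like isotonic regression (Mammen and van de Geer 1997; Davies and Kovac 2001), which suggests our unfavorable baselines. Theorem 1 uses the energy method behind Saint-Venant's principle (Toupin 1965). Bounding level sets by isoperimetry is standard in the study of TV de-noising (see Chambolle et al. 2017). The lower bound over all penalties combines an exchangeable pair (Stein 1986) with the Cramér–Rao approach to bias and variance (Low 1995; see also Derumigny and Schmidt-Hieber 2023).

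Section 2 collects notation and known facts. Section 3 sets up the model and shows how a sloping baseline switches the penalty off. Section 4 states the risk bounds, and Section 5 discusses them. All proofs are in the supplementary material.

## 2 Preparations

### 2.1 Notations

The voxels form the grid $[s]^d$, where $s\ge2$ is a power of two. Put $M=s^d$ and $L=\log M$. Edges join nearest neighbors and point toward increasing coordinates. For a map $f$ on the grid, $\nabla_ef$ is its increment along the edge $e$, and $\nabla^*$ is the adjoint of $\nabla$.

For scalar $f$, let $\mathrm{TV}(f)=\sum_e|\nabla_ef|$ and let $\bar f$ be the mean. For vector-valued $f$, we write $f^{(j)}$ for its components and set $\mathrm{TV}(f)=\sum_j\mathrm{TV}(f^{(j)})$. Norms without a subscript are Euclidean, and $\mathbf e_1,\mathbf e_2,\dots$ are the coordinate vectors.

The constants $c,C$, and those implied by $\lesssim$ and $\asymp$, depend only on $d$ and on the design bound $B$ of Section 3.1.

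### 2.2 TV De-noising and Haar Coefficients

The TV de-noising $\alpha_\lambda$ of a scalar image $\alpha$ minimizes $\frac12\|\alpha-f\|^2+\lambda\mathrm{TV}(f)$. It is characterized by the existence of $u$ with

$$\alpha-\alpha_\lambda=\nabla^*u,\qquad |u_e|\le\lambda,\qquad u_e\nabla_e\alpha_\lambda=\lambda|\nabla_e\alpha_\lambda|.\tag{1}$$

Comparison with $f=\alpha$ gives $\mathrm{TV}(\alpha_\lambda)\le\mathrm{TV}(\alpha)$, and truncation gives $\|\alpha_\lambda\|_\infty\le\|\alpha\|_\infty$.

We use four known facts. Haar coefficients refer to the nonconstant vectors of the orthonormal Haar basis built on dyadic cubes.

* **(F1)** For $d\ge2$ and $d'=d/(d-1)$, we have $\|f-\bar f\|\le\|f-\bar f\|_{d'}\le C\,\mathrm{TV}(f)$. This is the Sobolev–Poincaré inequality on a cube, applied to a step function.
* **(F2)** For $d=1$, the $M/\ell$ Haar coefficients of $f$ with support length $\ell$ have absolute sum at most $\sqrt\ell\,\mathrm{TV}(f)$.
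* **(F3)** For $d\ge2$, at most $C\,\mathrm{TV}(f)/t$ Haar coefficients $f_j$ exceed $t$ in absolute value. Hence $\sum_j\min(f_j^2,t^2)\le Ct\,\mathrm{TV}(f)$. For $d=2$ this is the weak $\ell_1$ theorem of Cohen et al. (1999). For $d\ge3$, a coefficient on a cube of side $\ell$ is at most $C\ell^{1-d/2}$ times the variation inside that cube, and these bounds can be summed.
* **(F4)** The columns of the pseudoinverse $\nabla^\dagger$ have norm at most $C\sqrt L$ for $d=2$, and at most $C$ for $d\ge3$ (Hütter and Rigollet 2016).

## 3 Model and Estimators

### 3.1 Regression Model

We observe $Y=X\Gamma+\epsilon\in\mathbb R^{n\times M}$, with independent $N(0,\sigma^2)$ errors. The design has rows $x_i\in\mathbb R^p$, with $p\ge2$, and satisfies

$$x_i^{(1)}=1,\qquad X^TX=nI_p,\qquad \max_i\|x_i\|\le B.$$

Thus there is an intercept, the covariates are centered and standardized, and each leverage is at most $B^2/n$. In particular $p\le B^2$. In the *case-control design*, $x_i=(1,1)$ for half of the subjects and $x_i=(1,-1)$ for the others.

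We view $\Gamma$ as a map $\gamma=(\alpha,\beta)$ from the grid to $\mathbb R\times\mathbb R^{p-1}$. Here $\alpha$ is the baseline and $\beta$ collects the effects. We choose units so that $\sigma^2=n$. The voxel-wise least squares (OLS) estimate is then

$$y=X^TY/n=\gamma+\xi,$$

where $\xi$ has independent standard normal entries. For general $\sigma$, replace each $V_j$ below by $V_j\sqrt n/\sigma$ and multiply the risks by $\sigma^2/n$.

An *outcome penalty* is a function $P:\mathbb R^M\to(-\infty,\infty]$, not identically infinite, for which

$$\min_\Gamma\ \tfrac12\|Y-X\Gamma\|_F^2+\sum_{i=1}^nP(\Gamma^Tx_i)\tag{P}$$

has a measurable solution $(\hat\alpha_P,\hat\beta_P)$. TVTR is the case $P=\lambda\mathrm{TV}$. We write its solution as $\hat\gamma=(\hat\alpha,\hat\beta)$, adding a subscript $\lambda$ when needed. The value $\lambda=\infty$ denotes the constant fit, which is also the solution for all large finite $\lambda$.

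### 3.2 How the Baseline Masks the Penalty

Define $N(z)=n^{-1}\sum_i|x_i^Tz|$ and $J(f)=\sum_eN(\nabla_ef)$.

**Lemma 1.** *We have $\max(|z^{(1)}|,\|z\|/B)\le N(z)\le\|z\|$ and $J\le\mathrm{TV}\le B^2J$. For $\lambda<\infty$, TVTR minimizes $\frac12\|y-f\|^2+\lambda J(f)$, and there are vectors $w_e\in\mathbb R^p$ with*

$$y-\hat\gamma=\nabla^*w,\qquad \langle w_e,z\rangle\le\lambda N(z)\ \text{ for all }z,\qquad\langle w_e,\nabla_e\hat\gamma\rangle=\lambda N(\nabla_e\hat\gamma).\tag{2}$$

*The slack $q_e=\lambda-w_e^{(1)}$ lies in $[0,2\lambda]$, and*

$$\|w_e-\lambda\mathbf e_1\|\le Bq_e.\tag{3}$$

By (3), the effects can be smoothed across an edge only with the slack that the baseline leaves there. The next theorem shows that a sloping baseline leaves almost none. It is deterministic, and it assumes nothing about the data outside one cube.

**Theorem 1 (Masking).** *Suppose that the cube $\{v:\|v-v_0\|_\infty\le r\}$ lies in the grid, where $r\ge1$ is an integer. Suppose also that $x_i^T\nabla_ey\ge g>0$ for every subject $i$ and every edge $e$ of the cube. Then, for $0<\lambda<\infty$,*

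$$\|\hat\gamma_{v_0}-y_{v_0}\|^2\le Cr^d\lambda(\lambda+g)\bigl(1+c\sqrt{g/\lambda}\bigr)^{-\lfloor r/2\rfloor}.$$

Decreasing directions are covered by reflecting the axes. Inside such a region TVTR essentially returns the unsmoothed OLS effects until $\lambda$ approaches $gr^2$, even when the true effects vanish.

## 4 Theoretical Results

Fix $V_0\ge V_1>0$, and let $\mathcal C=\{(\alpha,\beta):\mathrm{TV}(\alpha)\le V_0,\ \mathrm{TV}(\beta)\le V_1\}$.

**Definition 1.** The *tuned risk* and the *hindsight risk* of TVTR are

$$\overline R=\inf_{\lambda}\sup_{\mathcal C}E\|\hat\beta_\lambda-\beta\|^2,\qquad \underline R=\sup_{\mathcal C}E\inf_{\lambda}\|\hat\beta_\lambda-\beta\|^2.$$

The *best outcome-penalized risk* is $R_{\rm out}=\inf_P\sup_{\mathcal C}E\|\hat\beta_P-\beta\|^2$.

Clearly $\underline R\le\overline R$. A lower bound on $\underline R$ applies to every way of choosing $\lambda$, including cross validation.

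The benchmark is the minimax risk $R^*$ over all estimators of $\beta$. It does not depend on $V_0$, because the OLS effects have mean $\beta$ and are independent of the OLS baseline. It is known that

$$R^*\asymp\begin{cases}1+\min\{M,\ (MV_1^2)^{1/3}\},&d=1,\\ 1+\min\{M,\ V_1^2,\ V_1\sqrt{\log(2+M/V_1)}\},&d\ge2.\end{cases}\tag{4}$$

The lower bounds are those of Donoho and Johnstone (1998) and Sadhanala et al. (2016). The upper bounds follow from (F2) and (F3) by Haar thresholding of the OLS effects.

**Theorem 2 (Risk of TVTR).** *The following hold for every design of Section 3.1.*

*(a) If $d=1$, then*

$$\underline R\asymp\overline R\asymp1+\min\{M,\ MV_1^2,\ (MV_0^2)^{1/3}\}.$$

*(b) If $d\ge2$, then $L^{-C}\Psi\lesssim\underline R\le\overline R\lesssim L\Psi$, where*

$$\Psi=1+\min\bigl\{M,\ V_1^2,\ V_0,\ (V_0V_1)^{d/(2d-2)}\bigr\}.$$

**Remark 1.** In each minimum, the first term comes from OLS and the second from the constant fit. The third is the rate for an image as rough as the baseline. For $d\le4$ the last term of $\Psi$ is redundant, since $(V_0V_1)^{2/3}\ge\min(V_0,V_1^2)$. For $d\ge5$ it matters: when $V_0=V_1^2=k$ with $1\le k\le M$, it equals $k^{3d/(4d-4)}$, and the exponent is below one.

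We next ask how much of this loss is due to total variation, and how much to penalizing the outcomes at all. In the case-control design, call an estimator *groupwise* if it has the form $\hat\beta=(T_+-T_-)/2$, where $T_+$ is any function of the cases and $T_-$ is any function of the controls.

**Theorem 3 (Geometric mean law).** *Let*

$$\Phi=\begin{cases}1+\min\{M,\ \sqrt M\,V_1,\ (MV_0V_1)^{1/3}\},&d=1,\\ 1+\min\bigl\{M,\ V_1^2,\ \sqrt{V_0V_1}+V_1\sqrt{\log(2+M/V_1)}\bigr\},&d\ge2.\end{cases}$$

*(a) For every design of Section 3.1, $R_{\rm out}\lesssim\Phi$. The bound is attained by a weighted $\ell_1$ penalty on the Haar coefficients, with weights in $[0,\infty]$.*

*(b) In the case-control design, every solution of (P) is almost surely groupwise, and every groupwise estimator has worst-case risk at least $c\Phi$ on $\mathcal C$. Hence $R_{\rm out}\asymp\Phi$.*

**Remark 2.** Part (b) also covers every procedure that de-noises the subjects separately and then runs OLS. It thus includes the competitor TV_OLS of Liu et al. (2017). Their other two-stage competitor, OLS_TV, de-noises the OLS maps and is unaffected by the baseline.

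As an example, take a baseline with texture at the scale of a voxel, and an effect as simple as the indicator of a large cube.

**Corollary 1.** *Consider the case-control design with $d\ge2$, $V_0=M$ and $V_1=M^{1-1/d}$. As $M\to\infty$, the risks per voxel satisfy*

$$\underline R/M=M^{-o(1)},\qquad R_{\rm out}/M\asymp M^{-1/(2d)},\qquad R^*/M\asymp M^{-1/d}\sqrt L.$$

OLS has risk one per voxel in this example, so ideally tuned TVTR gains at most a power of $\log M$ over no smoothing. With no restriction on the baseline, the answer becomes exact.

**Theorem 4 (Unrestricted baseline).** *Consider the case-control design, and let $\mathcal K=-\mathcal K$ be any nonempty subset of $\mathbb R^M$. Then*

$$\inf_{\hat\beta\ {\rm groupwise}}\ \sup_{\alpha\in\mathbb R^M,\ \beta\in\mathcal K}E\|\hat\beta-\beta\|^2=\min_{A\in\mathbb R^{M\times M}}\ \sup_{\beta\in\mathcal K}\bigl\{\|A\beta-\beta\|^2+\|A\|_F^2\bigr\}.$$

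*The infimum is attained by a convex quadratic outcome penalty, possibly restricted to a subspace.*

The right side is the minimax risk of linear smoothers. In this worst case, an edge-preserving penalty on the outcomes has no advantage over linear smoothing, whatever the class of effects.

## 5 Conclusion and Discussion

When the baseline and the effects have comparable total variation, TVTR estimates the effects at the minimax rate, up to a logarithm. Otherwise there are two separate losses. Penalizing the outcomes raises the effective radius from $V_1$ to $\sqrt{V_0V_1}$. Using total variation as the penalty raises it further to $V_0$ when $d\le4$. Both losses are avoided by regularizing the OLS effect maps directly.

The results have three limitations. We have not optimized the logarithms in Theorem 2(b). The lower bound over all penalties is proved only for the case-control design, and for a penalty fixed in advance. It shows that Theorem 3(a) cannot be improved uniformly over designs, but some other designs may allow more. Finally, the optimal Haar weights depend on $V_0$ and $V_1$, and we do not study adaptation to these radii.

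## References

Chambolle, A., Duval, V., Peyré, G. and Poon, C. (2017). Geometric properties of solutions to the total variation denoising problem. *Inverse Problems* 33.

Chatterjee, S. and Goswami, S. (2021). New risk bounds for 2D total variation denoising. *IEEE Trans. Inform. Theory* 67.

Cohen, A., DeVore, R., Petrushev, P. and Xu, H. (1999). Nonlinear approximation and the space $BV(\mathbb R^2)$. *Amer. J. Math.* 121.

Davies, P. L. and Kovac, A. (2001). Local extremes, runs, strings and multiresolution. *Ann. Statist.* 29.

Derumigny, A. and Schmidt-Hieber, J. (2023). On lower bounds for the bias-variance trade-off. *Ann. Statist.* 51.

Donoho, D. L. and Johnstone, I. M. (1998). Minimax estimation via wavelet shrinkage. *Ann. Statist.* 26.

Hütter, J.-C. and Rigollet, P. (2016). Optimal rates for total variation denoising. *COLT*. arXiv:1603.09388.

Kennedy, E. H. (2023). Towards optimal doubly robust estimation of heterogeneous causal effects. *Electron. J. Stat.* 17.

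Künzel, S. R., Sekhon, J. S., Bickel, P. J. and Yu, B. (2019). Metalearners for estimating heterogeneous treatment effects using machine learning. *PNAS* 116.

Liu, Y., Yan, B., Merikangas, K. and Shou, H. (2017). Total variation regularized tensor-on-scalar regression. arXiv:1703.05264.

Liu, Y. et al. (2020). Graph-fused multivariate regression via total variation regularization. arXiv:2001.04968.

Low, M. G. (1995). Bias-variance tradeoffs in functional estimation problems. *Ann. Statist.* 23.

Mammen, E. and van de Geer, S. (1997). Locally adaptive regression splines. *Ann. Statist.* 25.

Ortelli, F. and van de Geer, S. (2020). Adaptive rates for total variation image denoising. *J. Mach. Learn. Res.* 21.

Sadhanala, V., Wang, Y.-X. and Tibshirani, R. J. (2016). Total variation classes beyond 1d: minimax rates, and the limitations of linear smoothers. *NeurIPS*. arXiv:1605.08400.

Stein, C. (1986). *Approximate Computation of Expectations*. Institute of Mathematical Statistics.

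Toupin, R. A. (1965). Saint-Venant's principle. *Arch. Rational Mech. Anal.* 18.

# SUPPLEMENTARY MATERIAL

## A Proofs in Section 3

### A.1 Proof of Lemma 1

The design satisfies $n^{-1}\sum_ix_i=\mathbf e_1$, so $|z^{(1)}|\le N(z)$. The identity $\|z\|^2=n^{-1}\sum_i(x_i^Tz)^2$ gives $N(z)^2\le\|z\|^2\le B\|z\|N(z)$. The comparison of $J$ with TV follows because $p\le B^2$.

Up to an additive constant, $\|Y-X\Gamma\|_F^2=n\|y-\gamma\|^2$. This gives the reduced problem. Its optimality condition is $y-\hat\gamma=\nabla^*w$, where

$$w_e=\frac\lambda n\sum_i\zeta_{ie}x_i$$

and $\zeta_{ie}\in[-1,1]$ is a subgradient of $|\cdot|$ at $x_i^T\nabla_e\hat\gamma$. This proves (2), which also implies $\|w_e\|\le\lambda$. Finally,

$$w_e-\lambda\mathbf e_1=-\frac\lambda n\sum_i(1-\zeta_{ie})x_i,\qquad q_e=\frac\lambda n\sum_i(1-\zeta_{ie}).\tag{5}$$

The weights $1-\zeta_{ie}$ lie in $[0,2]$, and (3) follows. ∎

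### A.2 Proof of Theorem 1

Put $h=\hat\gamma-y$, $\tilde w_e=w_e-\lambda\mathbf e_1$ and $\kappa=g/(2\lambda B^2)$. By Lemma 1,

$$\langle\tilde w_e,\nabla_e\hat\gamma\rangle=\lambda N(\nabla_e\hat\gamma)-\lambda\nabla_e\hat\alpha\ge0.$$

On the edges of the cube, (5) gives $-\langle\tilde w_e,\nabla_ey\rangle\ge gq_e$. Using $q_e\le2\lambda$ and (3), we get

$$\langle\tilde w_e,\nabla_eh\rangle\ge gq_e\ge\kappa\|\tilde w_e\|^2.$$

A constant edge field has zero divergence at interior voxels, so $-h=\nabla^*\tilde w$ there. Let $Q_j$ be the cube of radius $j$ about $v_0$, and set

$$\mathcal E_j=\sum_{v\in Q_j}\|h_v\|^2+\kappa\sum_{e\subset Q_j}\|\tilde w_e\|^2.$$

For $1\le j<r$, take the inner product of $-h=\nabla^*\tilde w$ with $h1_{Q_j}$. Writing $v(e)$ for the inner end of an edge that leaves $Q_j$, we obtain

$$\mathcal E_j\le\sum_{e\text{ leaving }Q_j}\|\tilde w_e\|\,\|h_{v(e)}\|\le\frac d{2\sqrt\kappa}(\mathcal E_{j+1}-\mathcal E_{j-1}).$$

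The last step uses $2\sqrt\kappa\,ab\le\kappa a^2+b^2$. Each leaving edge lies in $Q_{j+1}$, its inner end lies outside $Q_{j-1}$, and each voxel is the inner end of at most $d$ such edges.

Since $\mathcal E_{j-1}\le\mathcal E_j$, it follows that $\mathcal E_{j+1}\ge(1+2\sqrt\kappa/d)\mathcal E_{j-1}$. Also $\|h_v\|\le2d\lambda$ and $\|\tilde w_e\|\le2\lambda$, so $\mathcal E_r\le Cr^d\lambda(\lambda+g)$. Iterating from $\mathcal E_0=\|h_{v_0}\|^2$ proves the theorem. ∎

## B Proofs in Section 4

### B.1 Auxiliary Lemmas

**Lemma 2.** *There is a decomposition $\xi=\xi'+\xi''$ such that $|\langle\xi'',f\rangle|\le tJ(f)$ for all $f$, in each of the following cases.*

* *For $d=1$, any $t\ge1$ is allowed, and $E\|\xi'\|^2\lesssim1+M/t^2$.*
* *For $d=2$ we can take $t=CL$, and for $d\ge3$ we can take $t=C\sqrt L$. In both cases $E\|\xi'\|^2\lesssim1$.*

*Proof.* Let $d=1$. For $t$ below a constant, take $\xi'=\xi$. Otherwise let $b$ be the largest power of two not exceeding $\min(M,ct^2)$. In each component, give $\xi''$ the Haar coefficients of $\xi$ clipped to $\pm2\sqrt{l+1}$ at support length $2^{-l}b$, for $l\ge0$. Set its remaining $M/b$ coordinates to zero.

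By (F2), $|\langle\xi'',f\rangle|\le C\sqrt b\,\mathrm{TV}(f)\le tJ(f)$ when $c$ is small. A standard normal $Z$ satisfies $E(|Z|-a)_+^2\le\exp(-a^2/2)$. Hence

$$E\|\xi'\|^2\le\frac{pM}b\Bigl(1+\sum_{l\ge0}2^l\exp(-2l-2)\Bigr)\lesssim1+M/t^2.$$

Let $d\ge2$. By (F4) and a union bound, all entries of $(\nabla^\dagger)^T\xi$ are at most $t/B^2$ in absolute value with probability at least $1-M^{-2}$. Take $\xi'=\bar\xi$ on this event and $\xi'=\xi$ off it. The Cauchy–Schwarz inequality gives $E\|\xi'\|^2\lesssim1$. ∎

We now compare the fit with the de-noised *true* baseline $\alpha_\lambda$. With $u$ as in (1), define

$$h=\hat\gamma-(\alpha_\lambda,0),\qquad G_e=\lambda N(\nabla_e\hat\gamma)-u_e\nabla_e\hat\alpha,\qquad G'_e=\lambda|\nabla_e\alpha_\lambda|-w_e^{(1)}\nabla_e\alpha_\lambda.$$

Then $G_e\ge(\lambda-|u_e|)N(\nabla_e\hat\gamma)\ge0$ and $G'_e\ge0$.

**Lemma 3.** *Let $t$ and $\xi'$ be as in Lemma 2, and let $2t\le\lambda<\infty$. Then*

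$$\tfrac12\|h\|^2+\sum_e(G_e+G'_e)\le2\|\xi'\|^2+\|\beta\|^2+4tJ(\gamma).\tag{6}$$

*If moreover $d\ge3$ and $\beta=0$, then*

$$\|h\|^2\lesssim\|\xi'\|^2+t^2\bigl(\mathrm{TV}(\alpha)/\lambda\bigr)^{d/(d-2)}.\tag{7}$$

*Proof.* Subtract (1) from (2) and take the inner product with $h$. This gives

$$\|h\|^2+\sum_e(G_e+G'_e)=\langle\xi+(0,\beta),h\rangle\le(\|\xi'\|+\|\beta\|)\|h\|+tJ(h).\tag{8}$$

Taking the inner product of (2) with $\hat\gamma-\gamma$ gives

$$\|\hat\gamma-\gamma\|^2+\lambda J(\hat\gamma)\le\lambda J(\gamma)+\|\xi'\|\|\hat\gamma-\gamma\|+tJ(\hat\gamma)+tJ(\gamma).$$

Since $\lambda\ge2t$, this implies $tJ(\hat\gamma)\le3tJ(\gamma)+\|\xi'\|^2/4$. Also $\mathrm{TV}(\alpha_\lambda)\le\mathrm{TV}(\alpha)\le J(\gamma)$. Therefore $tJ(h)\le4tJ(\gamma)+\|\xi'\|^2/4$, and (6) follows from (8).

For (7), put $\rho=\alpha-\alpha_\lambda$ and $K=(C_1\mathrm{TV}(\alpha)/\lambda)^{d/(d-2)}$, where $C_1$ is a large constant. The residual $\rho$ has mean zero and $\|\rho\|_\infty\le2d\lambda$. By (F1), $\|\rho\|_{d'}\le C\,\mathrm{TV}(\alpha)$.

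First we show that $\alpha_\lambda$ has few jumps. Let $S$ be one of its superlevel sets, and let $a=\min(|S|,M-|S|)$. By (F1), (1) and Hölder's inequality,

$$c\lambda a^{1-1/d}\le\lambda\mathrm{TV}(1_S)=\langle\rho,1_S\rangle\le\|\rho\|_{d'}\,a^{1/d}.$$

Thus $a\le K$. So $\alpha_\lambda$ equals a median value outside at most $2K$ voxels, and it jumps on at most $4dK$ edges. On every other edge, $\nabla_eh=\nabla_e\hat\gamma$. Applying Cauchy–Schwarz on the jump edges, we get

$$\lambda J(h)-\langle\rho,h^{(1)}\rangle=\sum_e\bigl\{\lambda N(\nabla_eh)-u_e\nabla_eh^{(1)}\bigr\}\le\sum_eG_e+C\lambda\sqrt K\|h\|.\tag{9}$$

Next we claim that every scalar $f$ satisfies

$$\langle\rho,f\rangle\le2d\lambda\sqrt K\|f\|+\tfrac\lambda2\mathrm{TV}(f).\tag{10}$$

We may assume $\rho\ne0$. Write $\rho=\rho_1+\rho_2$, where $\rho_1$ keeps the entries larger than $\|\rho\|_{d'}K^{-1/d'}$ in absolute value. There are at most $K$ of them, so $\|\rho_1\|\le2d\lambda\sqrt K$. The rest satisfies

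$$\|\rho_2\|_d\le\|\rho\|_{d'}K^{-(d-2)/d}\le C\lambda/C_1.$$

Since $\langle\rho,f\rangle=\langle\rho,f-\bar f\rangle$, Hölder's inequality and (F1) give (10).

Combining (9), (10) and $\mathrm{TV}(h^{(1)})\le J(h)$ yields

$$\tfrac\lambda2J(h)\le\sum_eG_e+C\lambda\sqrt K\|h\|.$$

Insert this in (8). As $2t/\lambda\le1$, the sum of the $G_e$ is absorbed by the left side. This leaves $\|h\|\le\|\xi'\|+Ct\sqrt K$. ∎

Let $\hat\gamma^0=(\hat\alpha^0,\hat\beta^0)$ be the TVTR fit to the data $(\alpha,0)+\xi$, from which the effects have been removed.

**Lemma 4.** *The difference $\Delta=\hat\gamma-\hat\gamma^0-(0,\beta)$ satisfies*

$$\|\Delta\|^2\le-\langle\Delta,(0,\beta)\rangle\le2\lambda\mathrm{TV}(\beta).$$

*Proof.* Let $w^0$ be the edge vectors of $\hat\gamma^0$. By (2), $\Delta=-\nabla^*(w-w^0)$ and $\langle w-w^0,\nabla(\hat\gamma-\hat\gamma^0)\rangle\ge0$. Hence $\langle\Delta,\Delta+(0,\beta)\rangle\le0$, which is the first inequality. The second follows from $\|w_e-w^0_e\|\le2\lambda$. ∎

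### B.2 Proof of Theorem 2: Upper Bounds

The choice $\lambda=0$ has risk $(p-1)M$. The choice $\lambda=\infty$ has risk $p-1+\|\beta-\bar\beta\|^2$. This is $O(1+MV_1^2)$ for $d=1$, and $O(1+V_1^2)$ for $d\ge2$ by (F1).

For other $\lambda$, Lemma 4 gives

$$\|\hat\beta-\beta\|^2\le2\|\hat\gamma^0-(\alpha_\lambda,0)\|^2+4\lambda V_1.$$

Apply (6) to $\hat\gamma^0$ with $\lambda=2t$. The risk is then $O(E\|\xi'\|^2+tV_0)$. For $d\ge2$ this is $O(1+LV_0)$. For $d=1$ we may assume $V_0\le M$, and $t=(M/V_0)^{1/3}$ gives $O(1+(MV_0^2)^{1/3})$.

The last term of $\Psi$ needs attention only when $d\ge3$ and $V_1\ge1$. Put $k=(V_0V_1)^{d/(2d-2)}$, so that $k\ge V_1$, and take $\lambda=2tk/V_1$. Then $(V_0/\lambda)^{d/(d-2)}\lesssim k$. By (7) the risk is $O(1+t^2k+tk)=O(Lk)$. ∎

### B.3 Proof of Theorem 2: Lower Bound for Curves

In every dimension and for every $\lambda$, the maps $\hat\gamma$ and $y$ have the same mean over the grid. Therefore $\underline R\ge p-1\ge1$.

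Let $d=1$ and $k=\min\{M,MV_1^2,(MV_0^2)^{1/3}\}$. By the bound just given, we may assume that $k$ exceeds a large constant. Put $t=\sqrt{M/k}$ and $g=k/(tM)$.

Let $\alpha_v$ be $g(v-\frac{M+1}2)$ clipped to $[-gM/4,gM/4]$. Let the first effect be $\gamma^{(2)}_v=t^{-1}1\{v\le M/16\}$, and let the other effects vanish. Then

$$\gamma\in\mathcal C,\qquad\|\beta\|^2=k/16,\qquad tJ(\gamma)\le k/2+1.$$

*The de-noised baseline.* Let $a\ge0$ solve $\sum_v(\alpha_v-a)_+=\lambda$, with $a=0$ if there is no solution. Then $\alpha_\lambda$ is $\alpha$ clipped to $[-a,a]$. Indeed, (1) holds with $u_j=\sum_{v\le j}(\alpha_\lambda-\alpha)_v$ on the edge $(j,j+1)$. Two properties follow.

* The summands of $u_j$ are equal for $v\le M/4$. Hence $|u_j|\le\lambda/2$ for $j\le M/8$.
* If $\lambda\le\lambda_0:=gM^2/32$, then $a\ge gM/8$. Hence $\nabla_e\alpha_\lambda=g$ on the interval $I$ formed by the central $M/4$ voxels.

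*The event.* Let $m=\lfloor\delta k\rfloor$ for a small constant $\delta$. Choose unit-norm tent functions $\phi_1,\dots,\phi_m$ with disjoint supports in the interior of $I$, such that $|\nabla_e\phi_j|\le C(m/M)^{3/2}$. By Markov's inequality and the law of large numbers, with probability at least $1/2$,

$$\|\xi'\|^2\le Ck\qquad\text{and}\qquad\sum_j|\langle\xi^{(2)},\phi_j\rangle|\ge m/2.$$

This event does not depend on $\lambda$. On it, (6) gives $\sum_e(G_e+G'_e)\le Ck$ for all $\lambda\ge2t$.

*Case $\lambda\le\lambda_0$.* We have $\sum_{e\subset I}q_e\le CtM$. For $\lambda\ge2t$ this holds because $G'_e=gq_e$ on $I$. For $\lambda<2t$ it holds because $q_e\le4t$. By (2) and (3),

$$\sum_j|\langle y^{(2)}-\hat\gamma^{(2)},\phi_j\rangle|=\sum_j|\langle w^{(2)},\nabla\phi_j\rangle|\le C(m/M)^{3/2}tM\le C\sqrt\delta\,m.$$

For small $\delta$ this is at most $m/4$. Then $\sum_j|\langle\hat\gamma^{(2)}-\gamma^{(2)},\phi_j\rangle|\ge m/4$. The $\phi_j$ are orthonormal, so $\|\hat\beta-\beta\|^2\ge m/16$.

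*Case $\lambda>\lambda_0$.* Note that $\lambda_0=k^2t/32\ge2t$. On the first $M/8$ edges, $G_e\ge\lambda\|\nabla_e\hat\gamma\|/(2B)$. So the oscillation of $\hat\gamma^{(2)}$ on $\{v\le M/8\}$ is at most $Ck/\lambda\le1/(2t)$. The truth has a step of height $1/t$ in the middle of this set. Pairing $v$ with $v+M/16$ gives

$$\|\hat\beta-\beta\|^2\ge\frac M{16}\cdot\frac1{8t^2}=\frac k{128}.$$

Thus $\inf_\lambda\|\hat\beta_\lambda-\beta\|^2\gtrsim k$ with probability at least $1/2$. ∎

### B.4 Proof of Theorem 2: Lower Bound for Images

We use a steep ramp as the baseline and a few spikes as the effect. Small values of $\lambda$ leave the noise on the ramp, and large values shrink the spikes.

*Parameters.* Put $W_j=V_j/L^{14}$. Let $r$ be the largest integer with $0\le6r\le s$ and

$$k:=r^d\le\min\{W_0,\ W_1^2,\ (W_0W_1)^{d/(2d-2)}\}.$$

Then $\Psi\lesssim L^{28}(r+1)^d$. If $r<L^4$, or if $M$ is bounded by a constant, the bound $\underline R\ge1$ suffices. We assume otherwise and prove $\underline R\gtrsim k$. Define

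$$g=L\max(1,r^{d-2}/W_1),\quad\lambda_0=gr^2/L^3,\quad\mu=\min(\lambda_0,L^2W_1),\quad m=\lceil L^{11}k/\mu^2\rceil.$$

The constraints on $r$ give

$$gk\le LW_0,\qquad g\le LM,\qquad\lambda_0\le M,\qquad\mu\ge Lgr\ge L^6,\qquad k/\mu\le L^2W_1.$$

Consequently $m\mu\le2L^{13}W_1$ and $m\le1+M/L$.

Let $\alpha_v=2g\sum_{j=1}^dv_j$ on $[3r]^d$, and $\alpha_v=0$ elsewhere. Choose $m$ voxels outside this cube whose closed neighborhoods are disjoint. Let $(0,\beta_v)=\mu\mathbf e_2$ at these voxels, and $\beta_v=0$ elsewhere. Then

$$\mathrm{TV}(\alpha)\le Cgk\le V_0,\qquad\mathrm{TV}(\beta)\le2dm\mu\le V_1,\qquad\|\beta\|^2=m\mu^2\ge L^{11}k.$$

Let $Q=\{r+1,\dots,2r\}^d$. With probability at least $1/2$,

$$\max_v\|\xi_v\|\le C\sqrt L,\qquad\|\xi'\|^2\le C,\qquad\sum_{v\in Q}(\xi_v^{(2)})^2\ge k/2.$$

We work on this event, which does not depend on $\lambda$.

*Case $\lambda\le\lambda_0$.* Since $g\ge L$, we have $x_i^T\nabla_ey\ge g$ throughout $[3r]^d$. For $\lambda>0$, Theorem 1 applies at each $v\in Q$, with $\sqrt{g/\lambda}\ge L^{3/2}/r$. It gives

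$$\|\hat\gamma_v-y_v\|^2\le M^C\exp(-cL^{3/2})\le1/16.$$

For $\lambda=0$ this is trivial. As $\beta=0$ on $Q$, we get $\|\hat\beta-\beta\|\ge\sqrt{k/2}-\sqrt k/4$.

*Case $\lambda_0<\lambda<\infty$.* Here $\lambda\ge L^6\ge2t$, so Lemma 3 applies to $\hat\gamma^0$. For $d=2$ use (6), noting that $g=L$. For $d\ge3$ use (7), noting that $\mathrm{TV}(\alpha)/\lambda\le CL^3r^{d-2}$. In both cases

$$\|\hat\gamma^0-(\alpha_\lambda,0)\|^2\le CL^{10}k\le\delta^2\|\beta\|^2,\qquad\text{where }\delta=(32B)^{-2}.$$

Suppose, for a contradiction, that $\|\hat\beta-\beta\|\le\delta\|\beta\|$. The effect components of $\Delta$ then have norm at most $2\delta\|\beta\|$. Lemma 4 gives $\|\Delta\|^2\le2\delta\|\beta\|^2$, and hence

$$\|\hat\gamma-(\alpha_\lambda,\beta)\|\le3\sqrt\delta\,\mu\sqrt m.$$

Also $\|\alpha_\lambda\|_\infty\le6dgr\le\sqrt\delta\,\mu$. The $m$ neighborhoods are disjoint, so some spike $v$ satisfies $\|\hat\gamma_{v'}-(0,\beta_{v'})\|\le4\sqrt\delta\,\mu$ for $v'=v$ and for all neighbors $v'$ of $v$.

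Orient the edges at $v$ toward $v$, changing the signs of the $w_e$ accordingly. Each such edge has $\nabla_e\hat\gamma=\mu\mathbf e_2+z_e$ with $\|z_e\|\le8\sqrt\delta\,\mu$. By Lemma 1,

$$\mu w_e^{(2)}=\lambda N(\nabla_e\hat\gamma)-\langle w_e,z_e\rangle\ge\lambda\mu\Bigl(\frac1B-16\sqrt\delta\Bigr)=\frac{\lambda\mu}{2B}.$$

Summing over these edges gives $y_v^{(2)}-\hat\gamma_v^{(2)}\ge\lambda/(2B)\ge\mu/(2B)$. But this difference is at most $C\sqrt L+\mu/(8B)$, a contradiction. So $\|\hat\beta-\beta\|^2\ge\delta^2\|\beta\|^2\gtrsim k$.

The two cases cover all fits, and $\underline R\gtrsim k$. ∎

### B.5 Proof of Theorem 3(a)

Let $(\psi_j)$ be the Haar basis, including the constant vector. Take $P(\theta)=\sum_jt_j|\langle\theta,\psi_j\rangle|$, with weight zero on the constant. Problem (P) separates over $j$. In coordinate $j$ the solution applies $I-\Pi_t$ to the OLS coefficient, where $t=t_j$ and $\Pi_t$ is the projection onto $t\,\partial N(0)$. By Lemma 1, this set lies between the balls of radii $t/B$ and $t$.

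Let the true coefficient be $(a,b)\in\mathbb R\times\mathbb R^{p-1}$, observed with standard normal noise $z$. The error in $b$ is the effect part of

$$(I-\Pi_t)\bigl((a,0)+z\bigr)-\bigl\{\Pi_t((a,b)+z)-\Pi_t((a,0)+z)\bigr\}.$$

The term in braces has norm at most $\min(\|b\|,2t)$.

The vector $(I-\Pi_t)(a,0)$ minimizes $\frac12\|(a,0)-f\|^2+tN(f)$. Its effect part is zero, because $N(f)\ge|f^{(1)}|$ with equality on the first axis. As $I-\Pi_t$ is nonexpansive, the effect part of the first term has norm at most $\|z\|$. That term vanishes when $|a|+\|z\|\le t/B$. So the risk in this coordinate is at most

$$C\bigl[\min(\|b\|^2,t^2)+1\{|a|>t/(2B)\}+\exp(-ct^2)\bigr].\tag{11}$$

Taking all weights zero gives total risk $O(M)$.

For $d\ge2$, give all nonconstant vectors the same weight $t$. The value $t=\infty$ gives $O(1+V_1^2)$. For finite $t$, (F3) and (11) bound the total risk by

$$C\bigl[1+tV_1+V_0/t+M\exp(-ct^2)\bigr].$$

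The choice $t=\sqrt{V_0/V_1}+C\sqrt{\log(2+M/V_1)}$ gives the remaining term of $\Phi$.

For $d=1$, fix a power of two $\ell\in[1,M]$. Give weight zero to supports longer than $\ell$, and weight $T\sqrt{l+1}$ to support length $2^{-l}\ell$, for $l\ge0$. If $T$ exceeds a large constant, (F2) and (11) bound the risk by

$$C\bigl[M/\ell+\sqrt\ell\,(TV_1+V_0/T)\bigr].$$

With $T=C\sqrt{V_0/V_1}$ this is $O(M/\ell+\sqrt{\ell V_0V_1})$. With $T=\infty$ the risk is $O(M/\ell+\ell V_1^2)$. Optimizing these two bounds over $\ell$, and comparing with $O(M)$, gives $O(\Phi)$. ∎

### B.6 Proof of Theorem 3(b)

Write $\theta_\pm=\alpha\pm\beta$. The group means $\bar Y_\pm$ are independent, with laws $N(\theta_\pm,2I)$. Problem (P) splits into minimizing $\frac12\|\bar Y_\pm-\theta\|^2+P(\theta)$ for each group. Any minimizer is a subgradient at $\bar Y_\pm$ of the finite convex function

$$z\mapsto\sup_\theta\{\langle z,\theta\rangle-\tfrac12\|\theta\|^2-P(\theta)\}.$$

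It is therefore almost surely unique, and $\hat\beta_P$ is almost surely groupwise.

Now fix a groupwise estimator whose worst-case risk $R$ on $\mathcal C$ is finite. Let $F_\pm(\theta)$ be the mean of $T_\pm$ when that group has mean image $\theta$. These maps are smooth. The Cramér–Rao inequality and independence of the groups give

$$E\|\hat\beta-E\hat\beta\|^2\ge\tfrac12\bigl(\|F_+'(\theta_+)\|_F^2+\|F_-'(\theta_-)\|_F^2\bigr),\tag{12}$$

where $F'_\pm$ are the Jacobians. Taking $\beta=0$ shows that $\|F'_\pm(\theta)\|_F^2\le2R$ whenever $\mathrm{TV}(\theta)\le V_0$.

**Lemma 5.** *Let $\phi_1,\dots,\phi_K$ be orthonormal, with $\mathrm{TV}(\phi_j)\le1/\omega$. If $K\le\omega^2V_1^2$ and $K^2\le\omega^2V_0V_1$, then $R\ge K/36$.*

*Proof.* Put $m=\min(K,\lfloor\omega^2V_1^2/K\rfloor)\ge1$ and $t=\sqrt{K/(2m)}$. Then $mt\le\omega V_1$. We also have $Kt\le\omega V_0$. This is immediate if $m=K$, and otherwise it follows from $m\ge\omega^2V_1^2/(2K)$.

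Draw $\theta_+=\sum_ja_j\phi_j$, with the $a_j$ independent and uniform on $[-t,t]$. Form $\theta_-$ by independently redrawing a uniformly chosen set of $m$ coefficients. The resulting $(\alpha,\beta)$ lies in $\mathcal C$, and $\mathrm{TV}(\theta_\pm)\le V_0$. The pair is exchangeable, and

$$E[\theta_+-\theta_-\mid\theta_+]=\frac mK\theta_+,\qquad E\|\beta\|^2=\frac{mt^2}6=\frac K{12}.$$

It follows that

$$E\langle\hat\beta,\beta\rangle=\frac m{4K}\sum_\pm E\langle F_\pm(\theta_\pm),\theta_\pm\rangle.$$

For $a$ uniform on $[-t,t]$, integration by parts gives $E[af(a)]=\frac12E[(t^2-a^2)f'(a)]$. Apply this to each coefficient and use Cauchy–Schwarz. Each of the two expectations above is at most $\frac{t^2}2\sqrt K\sqrt{2R}$. Hence $E\langle\hat\beta,\beta\rangle\le\sqrt{2RK}/8$. Finally,

$$\frac K{12}=E\langle\beta-\hat\beta,\beta\rangle+E\langle\hat\beta,\beta\rangle\le\sqrt{\frac{RK}{12}}+\frac{\sqrt{2RK}}8\le\frac{\sqrt{RK}}2.$$

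This proves the lemma. ∎

For $d=1$, use normalized indicators of $K$ disjoint intervals of length $\lfloor M/K\rfloor$, with $\omega^2=M/(8K)$. Lemma 5 applies whenever

$$K\le M,\qquad 8K^2\le MV_1^2,\qquad 8K^3\le MV_0V_1.$$

Together with $R\ge R^*\gtrsim1$, this gives $R\gtrsim\Phi$.

For $d\ge2$, use indicators of single voxels, with $\omega=1/(2d)$. Lemma 5 and $R\gtrsim1$ give $R\gtrsim\min\{M,V_1^2,\sqrt{V_0V_1}\}$. Adding the lower bound in (4) gives $R\gtrsim\Phi$. ∎

Corollary 1 follows by substitution in Theorem 2, Theorem 3 and (4).

### B.7 Proof of Theorem 4

Take a groupwise estimator with finite worst-case risk $R$, and put $F=(F_++F_-)/2$. Average the risks at $(\alpha,\beta)$ and $(\alpha,-\beta)$. Half the difference of the two bias vectors is

$$\tfrac12\{F(\alpha+\beta)-F(\alpha-\beta)\}-\beta.$$

Convexity and (12) therefore give

$$R\ge\Bigl\|\frac12\int_{-1}^1F'(\alpha+z\beta)\beta\,dz-\beta\Bigr\|^2+\frac12\sum_\pm\|F'(\alpha\pm\beta)\|_F^2.$$

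This holds for all $\alpha$, so $F'$ is bounded. Its averages over the cubes $[-T,T]^M$ converge to a matrix $A$ along some sequence $T\to\infty$. By boundedness, every fixed translate of $F'$ has the same limiting average. We now average the last inequality over $\alpha$, as in the Hunt–Stein argument. Jensen's inequality gives

$$R\ge\|A\beta-\beta\|^2+\|A\|_F^2\qquad\text{for every }\beta\in\mathcal K.$$

It remains to attain this bound. The linear criterion is lower semicontinuous and coercive, so it has a minimizer $A$. Put $S=\{(I-A)^T(I-A)\}^{1/2}$. Replacing $A$ by $I-S$ preserves the norm of the bias. It does not increase the Frobenius norm, since $\operatorname{tr}S\ge\operatorname{tr}(I-A)$. Setting the negative eigenvalues of $I-S$ to zero increases neither term.

We may thus assume that $A$ is symmetric with $0\preceq A\preceq I$. Define $P(\theta)=\frac12\theta^T(A^\dagger-I)\theta$ on the range of $A$, and $P=\infty$ elsewhere. This penalty gives $\hat\beta_P=A(\bar Y_+-\bar Y_-)/2$, whose risk is $\|A\beta-\beta\|^2+\|A\|_F^2$. ∎
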